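\documentclass{article}
\usepackage{fullpage,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.}~}{\hfill$\Box$\medskip}
\newcommand{\theoname}[1]{{\bf (#1)}}
\newcommand{\TS}{\mathit{TS}}
\newcommand{\until}{\,\mathcal{U}\,}
\newcommand{\G}{\mathcal{G}}

\title{A Dichotomy for the Choice of the Parts\\ in PLTL Partitioned Model Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partitioned model checking divides the states of a system into classes and checks a property on each class separately, an execution being frozen as soon as it leaves its class. For a property that is verifiable by parts, success on all the classes is a proof. But a true property may fail on a class, and the partition has so far been chosen by a heuristic. We ask how small the classes of a successful partition can be, and whether the smallest ones can be found.

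We prove a dichotomy for every fixed $\omega$-regular property that is verifiable by parts. If the property meets an analogue of Sch\"utzenberger's criterion for free monoids, then every system satisfying it has a finest successful partition. This partition is computable in linear time for any fixed number of fairness constraints. Otherwise it is NP-hard to tell whether classes of constant size suffice or some class must hold a constant fraction of all the states. This holds for systems of bounded degree, without fairness and with several initial states. With one initial state the exact problem remains NP-complete. The criterion is PSPACE-complete for PLTL formulas. It puts $\Box(p\Rightarrow\Diamond q)$ on the easy side and $\Diamond p$ on the hard side. When the parts may overlap, the optimum is computable in polynomial time on both sides.

\medskip
\noindent\textbf{keywords.}~PLTL model checking, verification by parts, fairness assumptions, complexity dichotomy, hardness of approximation.
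\end{abstract}

\section{Motivations}

This paper concerns the choice of the partition in the out-of-core verification method of Chouali, Julliand, Masson and Bellegarde~\cite{CJMB}. The method cuts a transition system into parts and model checks one part at a time. A property is \emph{verifiable by parts} if its truth on all the parts always implies its truth on the system.

The converse fails, since a cut may fall between a request and its answer. The partition with one class always proves a true property, but it saves no memory. The authors of~\cite{CJMB} therefore use a heuristic, which takes the classes from a refinement step. In their experiments it proves eight of eleven true properties. It is natural to ask whether a heuristic is needed. \emph{Among the partitions on which the verification succeeds, is there a best one, and can it be found?}

\subsection{Our Propositions}

A part consists here of a class of states, the transitions that start in it, and a \texttt{Skip} loop on each state through which the class is left. The \emph{width} of a partition is the size of its largest class. Fix an $\omega$-regular property $P$ that is verifiable by parts, and let $n$ be the number of states of the system. We define a condition on $P$, called \emph{freeness}, and prove the following.

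\begin{itemize}
\item If $P$ is free, every system $\TS$ that satisfies $P$ has a partition $\pi^*$ whose coarsenings are exactly the successful partitions. With $m$ fairness constraints, $\pi^*$ is computed in time $\mathcal O((m+1)|\TS|)$ (Theorem~\ref{th:free}).

\item If $P$ is not free, there are constants $c$ and $\delta>0$ such that it is NP-hard to distinguish least width at most $c$ from least width at least $\delta n$ (Theorem~\ref{th:gap}). So, unless $\mathrm P=\mathrm{NP}$, the approximation ratio of the one-class partition is optimal up to a constant factor. These instances have several initial states. With a single one, the exact problem is still NP-complete (Theorem~\ref{th:one}).

\item Deciding on which side a PLTL formula falls is PSPACE-complete (Theorem~\ref{th:pspace}).

\item If the parts may overlap, the least width is computed in time $\mathcal O((n+m)|\TS|)$, whether $P$ is free or not (Theorem~\ref{th:cover}).
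\end{itemize}

Every formula $\Box\varphi$ is free. The formulas $\Diamond p$ and $p\until q$ are verifiable by parts and are not free.

\subsection{Related Works}

Verification by parts was introduced in~\cite{MMJ}. A class $\mathcal B_{mod}$ of B\"uchi automata that guarantees its soundness is presented in~\cite{CJMB}, and a larger class, for partitions guided by refinement, in~\cite{JMO}. These works fix a partitioning method and look for properties on which it is sound. We fix the property and optimize over all the partitions. To our knowledge, neither an optimal algorithm nor a lower bound was known for this problem. The property-driven partitioning of~\cite{SSTV} is of another kind: it organizes one global symbolic computation according to the automaton of the property.

Freeness is modelled on Sch\"utzenberger's theorem that a submonoid $M$ of $\Sigma^*$ is free if and only if $x,xy,yz,z\in M$ imply $y\in M$ (see~\cite[Section~2.2]{BPR}).

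The combinatorial problem behind Theorem~\ref{th:gap} resembles the colouring of a graph with two colours and small monochromatic components~\cite{LMST}. Esperet and Ochem~\cite{EO} proved that the latter problem is NP-hard to approximate within any constant factor. We need a linear gap, and we obtain it by placing the variables and the clauses of a gap instance of 3SAT on the edges of two expanders. The greedy step of Theorem~\ref{th:cover} follows the smallest-last ordering of Matula and Beck~\cite{MB}.

\medskip
\textsl{Paper Organization.} Section~\ref{sec:prelim} defines the parts and gives a criterion for the success of a partition. Sections~\ref{sec:free} and~\ref{sec:hard} prove the two sides of the dichotomy. Section~\ref{sec:cover} deals with overlapping parts. Section~\ref{sec:example} applies the results to the protocol T=1, and Section~\ref{sec:concl} lists some open questions.

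\section{Preliminaries}
\label{sec:prelim}

\subsection{Fair Transition Systems}

Let $\Sigma$ be a finite alphabet, typically the valuations of the atomic propositions of a formula. A \emph{property} is an $\omega$-regular subset of $\Sigma^\omega$. We identify a PLTL formula with its set of models.

\begin{definition}\theoname{Fair transition system}
A system $\TS$ has a finite set $S$ of states, a nonempty set $S_0\subseteq S$ of initial states, a finite set of transitions, a labelling $L:S\to\Sigma$, and $m\geq0$ sets of transitions $F_1,\dots,F_m$. Every state is reachable from $S_0$ and is the source of a transition. An infinite path is \emph{fair} if, for each $i$, it takes transitions of $F_i$ infinitely often whenever it visits sources of such transitions infinitely often. A \emph{computation} is a fair path from an initial state.
\end{definition}

We omit the names of the actions, and distinct states may have the same label. We put $n=|S|$ and write $|\TS|$ for the size of the system, including the lists $F_i$. The \emph{word} of a path is the sequence of the labels of its states. We write $\TS\models P$ if the words of all the computations are in $P$.

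Fairness does not depend on a finite prefix. Moreover, a fair path starts from every state: go to a terminal strongly connected component and take all its transitions infinitely often.

\subsection{Parts}

\begin{definition}\theoname{Part}
\label{def:part}
Let $I\subseteq C\subseteq S$. An \emph{exit state} of $C$ is a state outside $C$ that is the target of a transition with source in $C$. The part $M(C,I)$ has the states of $C$, the exit states, and the initial states $I$. Its transitions are those of $\TS$ with source in $C$, together with a \texttt{Skip} loop on each exit state. Its fairness constraints are the $F_i$, restricted to the transitions with source in $C$.
\end{definition}

A computation of a part is thus of one of two kinds. Either it is a fair path of $\TS$ that stays in $C$, or it reaches an exit state and skips there forever. Exit states with equal labels can be merged, so a part needs at most $|C|+|\Sigma|$ states.

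This is the construction recalled at the beginning of~\cite[Section~4.2]{CJMB}. That paper then extends the parts beyond their exit states along fair transitions. We do not, because the extension can hide a violation (see Remark~\ref{rem:ext}).

\begin{definition}\theoname{Successful partition}
Let $\pi$ be a partition of $S$. A transition is \emph{cut} if its ends lie in different classes. An \emph{entry state} is an initial state or the target of a cut transition. The parts of $\pi$ are the $M(C,I_C)$, where $C$ is a class and $I_C$ is the set of the entry states in $C$. The partition \emph{succeeds} for $P$ if all its parts satisfy $P$. Its \emph{width} is the largest size of a class.
\end{definition}

\begin{definition}\theoname{Property verifiable by parts}
A property $P$ is verifiable by parts if every system without fairness constraints that has a successful partition satisfies $P$.
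\end{definition}

We shall see that the same implication then holds under fairness constraints.

\subsection{A Criterion for Success}

For a word $w=w_0w_1\cdots$ we write $w[i,j]=w_i\cdots w_j$ and $w[i,\infty)=w_iw_{i+1}\cdots$. If a finite word $u$ ends with the first letter of $v$, the \emph{fusion} $u\circ v$ is their concatenation with this letter written once. Whenever we write a fusion, we assume that it is defined. Put
\[
K=\{u\in\Sigma^* \mid |u|\geq2 \text{ and } u\,a^\omega\in P, \text{ where $a$ is the last letter of $u$}\}.
\]
These are the words with which a computation may leave a part. The language $K$ is regular: a B\"uchi automaton for $P$ reads $u$, and one tests whether the state reached accepts $a^\omega$.

\begin{lemma}
\label{lem:closure}
If $P$ is verifiable by parts, then
\begin{itemize}
\item[(V1)] $u\in K$ and $v\in P$ imply $u\circ v\in P$;
\item[(V2)] $u_0,u_1,\ldots\in K$ imply $u_0\circ u_1\circ\cdots\in P$.
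\end{itemize}
\end{lemma}

\begin{proof}
A nonempty $\omega$-regular language contains an ultimately periodic word. Such a word is spelled by a \emph{lasso}, that is, a path leading into a cycle.

Suppose that (V1) fails for $u$. The words $v\in P$ with $u\circ v\notin P$ form a nonempty $\omega$-regular language. Take a lasso for one of them, and put in front of it $|u|-1$ new states that spell $u$ without its last letter. The new states and the lasso form a successful partition of a system that violates $P$.

Suppose that (V2) fails. Consider the words outside $P$ in which position $0$ and infinitely many other positions are marked, so that the factor between two consecutive marks, both included, is always in $K$. These marked words form a nonempty $\omega$-regular language. Take a lasso for one of them, whose cycle begins at a mark and carries at least two marks. Let each class run from a marked state up to the next one, which is excluded. This partition succeeds, although the system violates $P$.
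\end{proof}

Condition (V1) implies that $u\circ v\in K$ for $u,v\in K$. We call a state \emph{good} if all the fair paths from it have their word in $P$.

\begin{lemma}
\label{lem:crit}
Let $P$ satisfy (V1) and (V2). A partition of a fair transition system succeeds if and only if
\begin{itemize}
\item[(a)] every entry state is good, and
\item[(b)] every finite path that starts at an entry state and ends with a cut transition has its word in $K$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition (a) covers the computations of a part that stay in its class, and (b) covers the others. So the conditions are sufficient.

Assume that the partition succeeds. Break a path from an entry state at the targets of its cut transitions. Every piece that ends with a cut transition leads from an entry state of a class to an exit state, so its word is in $K$. Since $K$ is closed under fusion, (b) follows. If the path is fair and has infinitely many cut transitions, its word is in $P$ by (V2). If it is fair and has finitely many, its last piece is a computation of a part, and we conclude by (V1). This proves (a).
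\end{proof}

Initial states are entry states, so (a) implies $\TS\models P$. Hence (V1) and (V2) characterize the properties verifiable by parts, and the method is sound for them under any fairness constraints. For instance, both conditions are immediate for $\Box(p\Rightarrow\bigcirc q)$, $\Box(p\Rightarrow\Diamond q)$, $\Box(p\Rightarrow q\until r)$, $\Diamond p$ and $p\until q$.

\section{Free Properties}
\label{sec:free}

\subsection{Definition and Examples}

\begin{definition}\theoname{Free property}
An \emph{obstruction} for $P$ consists of finite words $x,y$ of length at least two and an infinite word $z$ such that
\[
x\in K,\qquad x\circ y\in K,\qquad y\circ z\in P,\qquad z\in P,\qquad y\notin K.
\]
The property $P$ is \emph{free} if it has no obstruction.
\end{definition}

In an obstruction, the word $x\circ y\circ z$ may be cut after $x$, or after $y$, but not at both places.

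If $P$ is closed under taking suffixes, then $x\circ y\in K$ implies $y\in K$, so $P$ is free. This covers all the formulas $\Box\varphi$. It also covers the class $\mathcal B_{mod}$ of~\cite{CJMB}, where the automaton of $\neg P$ has a \texttt{True} loop on its initial state.

On the other hand, let the letter $a$ satisfy $p\wedge\neg q$ and the letter $b$ satisfy $q\wedge\neg p$. Then $x=ba$, $y=aa$, $z=ab^\omega$ is an obstruction for both $\Diamond q$ and $p\until q$.

\subsection{The Finest Successful Partition}

\begin{definition}\theoname{Cuttable transition}
A transition is \emph{cuttable} if its target is good and every path from an initial state that ends with this transition has its word in $K$. We denote by $\pi^*$ the partition of $S$ into the connected components of the undirected graph formed by the transitions that are not cuttable.
\end{definition}

\begin{theorem}
\label{th:free}
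Let $P$ be verifiable by parts and free, and let $\TS\models P$. A partition $\pi$ succeeds if and only if every class of $\pi^*$ is contained in a class of $\pi$. In particular, $\pi^*$ succeeds and has the least width. For fixed $P$, it is computable in time $\mathcal O((m+1)|\TS|)$.
\end{theorem}

\begin{proof}
The partition $\pi^*$ refines $\pi$ exactly when all the cut transitions of $\pi$ are cuttable. By Lemma~\ref{lem:crit}, this is necessary for success.

Conversely, assume that all the cut transitions are cuttable. Their targets are good, and so are the initial states. This gives (a). For (b), consider a path with word $y$ that starts at an entry state $s$ and ends with a cut transition $e'$ of target $s'$. If $s$ is initial, then $y\in K$ because $e'$ is cuttable. Otherwise $s$ is the target of a cut transition $e$. Let $x$ be the word of a path from an initial state that ends with $e$, and let $z$ be the word of a fair path from $s'$. As $e$ and $e'$ are cuttable, $x$ and $x\circ y$ are in $K$. As $s$ and $s'$ are good, $y\circ z$ and $z$ are in $P$. Freeness gives $y\in K$.

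It remains to find the cuttable transitions. The condition on $K$ is decided for all of them by one search in the product of $\TS$ with a deterministic automaton for $K$. A state is not good if and only if a fair accepting path starts from it in the product with a B\"uchi automaton for $\neg P$. The algorithm of Emerson and Lei~\cite{EL} finds all such states. It computes the strongly connected components, deletes the sources of $F_i$ from each component that contains no transition of $F_i$, and iterates. There are at most $m+1$ rounds, each of linear cost.
\end{proof}

The theorem also says exactly when the heuristic of~\cite{CJMB} works with the parts of Definition~\ref{def:part}. The gluing relation must send the two ends of every transition that is not cuttable to the same abstract state.

\subsection{Analysis of the Criterion}

\begin{theorem}
\label{th:pspace}
Deciding whether a PLTL formula is free is PSPACE-complete, even for formulas known to be verifiable by parts.
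\end{theorem}

\begin{proof}
The formulas $P$ and $\neg P$ have B\"uchi automata of exponential size that can be explored in polynomial space~\cite{VW}. They yield such automata for $K$ and for its complement. An obstruction is an infinite word with two marked positions that satisfies five conditions, each checked by one of these automata. Nonemptiness of their product is decidable in polynomial space.

For hardness we use PLTL satisfiability, which is PSPACE-complete~\cite{SC}. Given $\varphi$, take new propositions $p,q$ and put
\[
\theta=\Diamond\varphi\wedge\Box\Diamond q\wedge\Box\Diamond\neg q,\qquad P=p\vee\theta .
\]
No eventually constant word satisfies $\theta$. So $K$ consists of the words of length at least two whose first letter satisfies $p$, and (V1) and (V2) hold. If $\varphi$ is unsatisfiable, then $y\circ z\in P$ implies $y\in K$, and $P$ is free. Otherwise $\theta$ has models, and they are closed under adding prefixes. Choose letters $a\models p$ and $b\not\models p$, and a model $z$ of $\theta$ that begins with $b$. Then $(ab,bb,z)$ is an obstruction.
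\end{proof}

\section{Properties That Are Not Free}
\label{sec:hard}

In this section $P$ is verifiable by parts and is not free. The systems that we build satisfy $P$ and have no fairness constraints.

\subsection{A Minimal Obstruction}

Call $t\geq1$ a \emph{breakpoint} of an infinite word $w$ if $w[0,t]\in K$ and $w[t,\infty)\in P$.

\begin{lemma}
\label{lem:min}
There is an ultimately periodic word $w\in P$ with two breakpoints $i<j$ such that $w[i,j]\notin K$ and no breakpoint lies strictly between $i$ and $j$.
\end{lemma}

\begin{proof}
Take an obstruction $(x,y,z)$. With $x$ and $y$ fixed, the admissible words $z$ form an $\omega$-regular language, so we may take $z$ ultimately periodic. The word $w=x\circ y\circ z$ is in $P$ by (V1). It has breakpoints $i<j$ with $w[i,j]\notin K$, namely the two ends of $y$. Choose such a pair with $j-i$ minimal. If a breakpoint $t$ lay between them, then $w[i,t]$ and $w[t,j]$ would be in $K$ by minimality. So would their fusion $w[i,j]$, a contradiction.
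\end{proof}

We fix $w,i,j$, and integers $j\leq j'<r$ such that $w[r,\infty)=w[j',\infty)$. We put $\ell=j-i$. These constants depend only on $P$.

\subsection{From Pairs of Graphs to Transition Systems}

\begin{definition}\theoname{Pair of graphs, split}
A \emph{pair} $\G$ consists of two multigraphs $G_L=(A,J)$ and $G_R=(B,J)$ with disjoint vertex sets and the same nonempty edge set $J$. Thus every edge has ends in $A$ and ends in $B$. Loops are allowed and isolated vertices are not. A \emph{split} divides $J$ into two disjoint sets $J_L$ and $J_R$. Its \emph{components} are the connected components of $(A,J_L)$ and those of $(B,J_R)$.
\end{definition}

The system $\TS(\G)$ has a \emph{block} of states for each vertex and each edge:
\begin{itemize}
\item for $a\in A$, a path $(a,0)\to\cdots\to(a,i-1)$, where $(a,0)$ is initial;
\item for $e\in J$, a path $(e,i)\to\cdots\to(e,j-1)$;
\item for $b\in B$, a lasso $(b,j)\to\cdots\to(b,r-1)\to(b,j')$.
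\end{itemize}
We add the transition $(a,i-1)\to(e,i)$ when $a$ is an end of $e$ in $G_L$, and $(e,j-1)\to(b,j)$ when $b$ is an end of $e$ in $G_R$. A state with second coordinate $t$ is labelled $w_t$. Every infinite path from such a state has the word $w[t,\infty)$, so $\TS(\G)\models P$. Each block has at most $r$ states, and the block of an edge has exactly $\ell$.

\begin{lemma}
\label{lem:transfer}
\begin{itemize}
\item[(i)] If all the components of a split have at most $k$ edges and at most $h$ vertices, then $\TS(\G)$ has a successful partition of width at most $\ell k+rh$.
\item[(ii)] If $\TS(\G)$ has a successful partition of width $W$, then $\G$ has a split in which every component, with $k$ edges and $h$ vertices, satisfies $\ell k+h\leq W$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For each component, form a class from the blocks of its vertices and edges. No transition inside a block is cut. If $e\in J_L$, no transition entering the block of $e$ is cut. If $e\in J_R$, no transition leaving it is cut.

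The entry states are among the $(a,0)$, $(e,i)$ and $(b,j)$. They are good, because $w\in P$ and $i,j$ are breakpoints. A path from $(a,0)$ that ends with a cut transition has the word $w[0,i]$ or $w[0,j]$, and both are in $K$. If $(e,i)$ is an entry state, then $e\in J_R$, so no path from $(e,i)$ meets a cut transition. Neither does a path from $(b,j)$. Lemma~\ref{lem:crit} applies.

(ii) If a transition $(e,t-1)\to(e,t)$ with $i<t<j$ were cut, Lemma~\ref{lem:crit} would make $t$ a breakpoint. So the block of each edge lies in one class. Put $e$ in $J_L$ if no transition entering its block is cut, and in $J_R$ otherwise. In the second case $(e,i)$ is an entry state. Since $w[i,j]\notin K$, condition (b) shows that no transition leaving the block is cut.

Represent $a\in A$ by the state $(a,i-1)$ and $b\in B$ by the state $(b,j)$. In each component of the split, the blocks of the edges and the representatives of the vertices are connected by transitions that are not cut. So they lie in one class.
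\end{proof}

\begin{remark}
Let $G_L$ and $G_R$ both consist of a single loop. The two splits give two successful partitions of the lasso $\TS(\G)$. A partition that refines both violates (b). So, among the properties verifiable by parts, the free ones are exactly those for which every system satisfying the property has a finest successful partition.
\end{remark}

\subsection{Hardness of Approximation}

We use two known results.
\begin{itemize}
\item \emph{Feige}~\cite[Proposition~2.1.2]{Fei}. A 3CNF-5 formula has three literals on distinct variables in each clause, and each variable occurs in exactly five clauses. For some $\varepsilon>0$, it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment falsifies at least a fraction $\varepsilon$ of the clauses.
\item \emph{Alon}~\cite[Theorem~1.3]{Alon}. For fixed even $d\geq4$ and all large $h$, one can construct in polynomial time a $d$-regular graph on $h$ vertices whose nontrivial eigenvalues have absolute value at most $2\sqrt{d-1}+1$.
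\end{itemize}

\begin{lemma}
\label{lem:exp}
For each $\eta\in(0,1)$ there are $d$ and $\gamma>0$ with the following property. For all large $q$, one can construct in polynomial time a graph $H_q$ with $q$ edges and degrees at most $d$, in which any set of at least $\eta q$ edges forms a subgraph having a component with at least $\gamma q$ vertices.
\end{lemma}

\begin{proof}
Put $\beta=\eta/5$ and choose an even $d\geq4$ with $2\sqrt{d-1}+1\leq\beta d$. Take Alon's graph on $h=\lceil 2q/d\rceil$ vertices. For large $q$, its number $dh/2$ of edges is between $q$ and $2q$. Delete edges until $q$ remain.

By the eigenvalue bound of Alon and Chung~\cite{AC}, a set $U$ of vertices spans at most $\frac{d|U|}{2}\bigl(\frac{|U|}{h}+\beta\bigr)$ edges. Suppose that all the components formed by a set $T$ of edges have at most $\beta h$ vertices. Summing over them gives $|T|\leq\beta dh\leq4\beta q<\eta q$. So $\gamma=2\beta/d$ is suitable.
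\end{proof}

\begin{theorem}
\label{th:gap}
Let $P$ be verifiable by parts and not free. There are constants $c$, $\Delta$ and $\delta>0$ such that the following two cases are NP-hard to distinguish:
\begin{itemize}
\item some successful partition has width at most $c$;
\item every successful partition has width at least $\delta n$.
\end{itemize}
This holds for systems that satisfy $P$, have no fairness constraints and have degrees at most $\Delta$, the number of initial states being unrestricted.
\end{theorem}

\begin{proof}
Take $d$ and $\gamma$ from Lemma~\ref{lem:exp}, with $\eta=\varepsilon/4$. Let $\Phi$ be a 3CNF-5 formula with $\nu$ variables and $\mu=5\nu/3$ clauses. By taking disjoint copies we may assume that $\nu$ is large. Let $J$ be the set of the $5\nu$ occurrences of literals in $\Phi$. We define a pair $\G$ on $J$.
\begin{itemize}
\item To build $G_L$, assign the edges of $H_\nu$ bijectively to the variables. Replace the edge $gg'$ of a variable $X$ by a new vertex $a_X$. The positive occurrences of $X$ are parallel edges between $g$ and $a_X$. The negative occurrences are parallel edges between $a_X$ and $g'$.
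\item To build $G_R$, assign the edges of $H_\mu$ bijectively to the clauses. Replace the edge of a clause by a path with two new inner vertices, whose three edges are the occurrences in that clause.
\end{itemize}
Delete the isolated vertices. We call the vertices that come from $H_\nu$ and $H_\mu$ \emph{hubs}. The degrees in $\G$ are at most $5d$, so those of $\TS(\G)$ are bounded. Since $|A|,|B|\leq2|J|$, the system has $n\leq25r\nu$ states.

Given a split, say that a variable \emph{conducts} if $J_L$ contains both a positive and a negative occurrence of it. Say that a clause \emph{conducts} if its three occurrences are in $J_R$. Two hubs lie in the same component of the split exactly when they are joined, in $H_\nu$ or in $H_\mu$, by a path of conducting variables or of conducting clauses.

\emph{Suppose that $\Phi$ is satisfiable.} Fix a satisfying assignment. Put the true occurrences in $J_L$ and the false ones in $J_R$. Nothing conducts, so every component has at most one hub. A component with a hub uses only occurrences belonging to the at most $d$ variables or clauses placed at that hub. A component without a hub has at most one edge. So every component has at most $5d$ edges and $5d+1$ vertices. By Lemma~\ref{lem:transfer}(i), some successful partition has width at most $c=r(10d+1)$.

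\emph{Suppose that every assignment falsifies at least $\varepsilon\mu$ clauses.} Consider any split, and assume that fewer than $\eta\nu$ variables and fewer than $\eta\mu$ clauses conduct. Give each variable that does not conduct a value that makes all its occurrences in $J_L$ true, and give any value to the others. A clause is then satisfied unless it conducts or contains a conducting variable. So fewer than
\[
\eta\mu+5\eta\nu=4\eta\mu=\varepsilon\mu
\]
clauses are falsified, a contradiction. Hence at least $\eta\nu$ variables or at least $\eta\mu$ clauses conduct. By Lemma~\ref{lem:exp} and $\mu\geq\nu$, the split has a component with at least $\gamma\nu$ vertices. By Lemma~\ref{lem:transfer}(ii), every successful partition has width at least $\gamma\nu\geq\delta n$, where $\delta=\gamma/(25r)$.
\end{proof}

\subsection{Systems with One Initial State}

Specifications often have a deterministic initialisation. The boundary between the easy and the hard properties is the same for such systems.

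\begin{theorem}
\label{th:one}
Let $P$ be verifiable by parts and not free. Given an integer $W$ and a system with one initial state, it is NP-complete to decide whether there is a successful partition of width at most $W$.
\end{theorem}

\begin{proof}
A partition is checked in polynomial time. For hardness we reduce from the three-terminal cut problem, which is NP-complete~\cite{DJPSY}. Its input is a graph $(V,E)$ with three terminals and an integer $\kappa$. The question is whether the terminals can be separated from each other by deleting at most $\kappa$ edges. We may assume that $1\leq\kappa\leq|E|$ and that no vertex other than a terminal is isolated. Put
\[
Z=r(|V|+1),\qquad N=2Z+1,\qquad k=5N|E|,\qquad W=\ell k+Z.
\]
The graph $G_R$ has the vertices $V\cup\{b_0\}$. It has a \emph{bundle} of $N$ parallel edges for each edge of $E$, $k-N|E|$ loops at each terminal, and $2k-\kappa N$ loops at $b_0$. The graph $G_L$ has a single vertex, at which all the edges are loops. So $\TS(\G)$ has one initial state.

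Given a separating set of at most $\kappa$ edges, let $J_L$ consist of their bundles and of $k-\kappa N$ loops at $b_0$. Every component of this split has at most $k$ edges and at most $|V|+1$ vertices. Lemma~\ref{lem:transfer}(i) gives a successful partition of width at most $W$.

Conversely, a successful partition of width at most $W$ gives a split whose components have at most $k+Z$ edges. In particular $|J_L|\leq k+Z$, and $J_L$ contains at least $k-\kappa N-Z$ loops at $b_0$. So it contains at most $\kappa N+2Z$ other edges. Since $2Z<N$, it contains at most $\kappa$ whole bundles. Delete the corresponding edges of $E$. If two terminals were still connected, they would lie in a component of $(B,J_R)$ with at least
\[
2(k-N|E|)-(\kappa N+2Z)\ \geq\ k+2N|E|-2Z\ >\ k+Z
\]
edges. This is impossible, so the terminals are separated.
\end{proof}

\section{Overlapping Parts}
\label{sec:cover}

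It is observed in~\cite[Section~4.1.1]{CJMB} that the parts need not be disjoint. We show that this freedom removes the hardness.

\begin{definition}\theoname{Cover}
A \emph{cover} consists of a set $I$ with $S_0\subseteq I\subseteq S$ and, for each $t\in I$, a set $C_t\ni t$ whose exit states are all in $I$. It \emph{succeeds} if all the parts $M(C_t,\{t\})$ satisfy $P$. Its \emph{width} is $\max_{t\in I}|C_t|$.
\end{definition}

A part with several initial states amounts to several parts with the same set $C$. So a partition is a special case of a cover.

\begin{theorem}
\label{th:cover}
Let $P$ be verifiable by parts. A system has a successful cover if and only if it satisfies $P$. In that case, for fixed $P$, a successful cover of least width is computable in time $\mathcal O((n+m)|\TS|)$.
\end{theorem}

\begin{proof}
Consider a successful cover and a fair path from $t\in I$. Follow the path until it leaves $C_t$, at some $t'\in I$, then until it leaves $C_{t'}$, and so on. As in Lemma~\ref{lem:crit}, its word is in $P$. So all the states of $I$ are good, and $\TS\models P$. Conversely, if $\TS\models P$, the cover with $I=S_0$ and $C_t=S$ succeeds.

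Let $R$ be the set of the good states, and let $t\in I\subseteq R$. Call a set $C\ni t$ \emph{closed for $(t,I)$} if every path from $t$ whose last state is its only state outside $C$ ends in $I$ and has its word in $K$.

There is a least closed set $C_t(I)$. To obtain it, start from $\{t\}$, and as long as some path violates the condition, add its last state. By induction, every closed set contains all the states added. Moreover,
\begin{equation}
\label{eq:mono}
t\in I\subseteq I'\subseteq R\quad\text{implies}\quad C_t(I')\subseteq C_t(I),
\end{equation}
because a set closed for $(t,I)$ is closed for $(t,I')$.

In a successful cover, each $C_t$ is closed for $(t,I)$, so it contains $C_t(I)$. Conversely, let $S_0\subseteq I\subseteq R$. All the states of $C_t(I)$ are reachable from $t$ inside $C_t(I)$, so all its exit states are in $I$. Hence the sets $C_t(I)$ form a cover, and it succeeds. We must therefore minimize
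\[
f(I)=\max_{t\in I}|C_t(I)|\qquad\text{over } S_0\subseteq I\subseteq R .
\]

Start with $I=R$. Repeatedly record $f(I)$ and remove from $I$ a state $t$ for which $|C_t(I)|$ is largest. Stop after removing an initial state. Let $I^*$ be an optimal set. As $S_0\subseteq I^*$, some state of $I^*$ is removed. When this first happens, say for $t$, we still have $I^*\subseteq I$. By~(\ref{eq:mono}),
\[
f(I)=|C_t(I)|\leq|C_t(I^*)|\leq f(I^*).
\]
So the least recorded value is optimal.

The set $R$ is computed as in Theorem~\ref{th:free}. For each $t$, we maintain a search from $t$ in the product of $\TS$ with a deterministic automaton for $K$. A pair $(s,q)$ that has been reached is expanded once $s$ belongs to $C_t(I)$. A state $s$ joins $C_t(I)$ when a pair $(s,q)$ has been reached with $q$ rejecting or with $s\notin I$. By~(\ref{eq:mono}) the sets only grow, so each search is resumed after a removal and expands each pair at most once. The searches cost $\mathcal O(n|\TS|)$ in all. Each removal costs an additional $\mathcal O(n)$, and the cover for the best set $I$ is recomputed at the end.
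\end{proof}

\begin{remark}
Overlap can save a linear factor even for the free property $\Box(p\Rightarrow\Diamond q)$. For $k\in\mathbb Z/N\mathbb Z$, take an initial state $a_k$ satisfying only $p$, a state $v_k$ satisfying neither $p$ nor $q$, and a state $b_k$ satisfying only $q$. The transitions are $a_k\to v_k$, $a_k\to v_{k+1}$, $v_k\to b_k$ and $b_k\to b_k$. No transition from an $a_k$ is cuttable, so every successful partition has width at least $2n/3$. The sets $\{a_k,v_k,v_{k+1}\}$ and $\{b_k\}$ give a successful cover of width $3$.
\end{remark}

\section{Example of the Protocol T=1}
\label{sec:example}

The refined $B$ specification of the protocol in~\cite[Section~6.2]{CJMB} has fourteen reachable states, and $r_0$ is initial. In the following ten the card is inserted. We abbreviate $\mathit{SenderF}_2$, $\mathit{CardF}_2$ and $\mathit{ReaderF}_2$ to $\mathit{Snd}$, $\mathit{CF}$ and $\mathit{RF}$.

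\begin{center}
\begin{tabular}{|c|l|l||c|l|l|}
\hline
State & $\mathit{Snd},\mathit{CF},\mathit{RF}$ & Successors & State & $\mathit{Snd},\mathit{CF},\mathit{RF}$ & Successors\\
\hline
$r_0$ & reader, lb, lb & $r_1,r_2,r_{12}$ & $r_{12}$ & card, lb, lb & $r_0,r_7,r_{13}$\\
$r_{10}$ & reader, lb, ackb & $r_2,r_{11},r_{12}$ & $r_5$ & card, ackb, lb & $r_0,r_6,r_7$\\
$r_2$ & card, lb, bl & $r_3$ & $r_7$ & reader, bl, lb & $r_8$\\
$r_3$ & reader, ackb, bl & $r_4,r_5$ & $r_8$ & card, bl, ackb & $r_9,r_{10}$\\
$r_4$ & card, ackb, bl & $r_3$ & $r_9$ & reader, bl, ackb & $r_8$\\
\hline
\end{tabular}
\end{center}

The states $r_1,r_6,r_{11},r_{13}$ are obtained from $r_0,r_5,r_{10},r_{12}$ respectively by ejecting the card, and each leads only to $r_0$. The three fairness constraints are the set of the four ejections, $\{r_8\to r_{10}\}$ and $\{r_3\to r_5\}$. The refinement gives a partition of width $5$. Its classes are the two halves of the table, $\{r_1,r_{11}\}$ and $\{r_6,r_{13}\}$.

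Five true properties of the form $\Box(p\Rightarrow\Diamond q)$ are tested in~\cite[Section~7]{CJMB}. For such a property all the states are good, and a transition is cuttable unless some request can still be unanswered at its target. Theorem~\ref{th:free} gives the following finest partitions, where we omit the singletons.

\begin{center}
\begin{tabular}{|c|l|l|l|c|}
\hline
 & $p$ & $q$ & Classes of $\pi^*$ & Width\\
\hline
$P_1$ & $\mathit{CF}=$ bl & $\mathit{CF}=$ lb & $\{r_5,r_7,r_8,r_9,r_{12}\}$ & 5\\
$P_2$ & $\mathit{RF}=$ bl & $\mathit{RF}=$ lb & $\{r_0,r_2,r_3,r_4,r_{10}\}$ & 5\\
$P_3$ & $\mathit{CF}=$ bl & $\mathit{RF}=$ ackb & $\{r_5,r_7,r_{12}\}$ & 3\\
$P_4$ & $\mathit{RF}=$ bl & $\mathit{CF}=$ ackb & $\{r_0,r_2,r_{10}\}$ & 3\\
$P_6$ & $\mathit{Snd}=$ card & $\mathit{Snd}=$ reader & $\{r_0,r_2,r_{10},r_{12},r_{13}\}$, $\{r_3,r_4,r_5,r_6\}$, $\{r_7,r_8,r_9\}$ & 5\\
\hline
\end{tabular}
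\end{center}

The refinement thus achieves the least width for $P_1$ and $P_2$, but not for $P_3$ and $P_4$. The property $P_6$, on which the verification by parts fails in~\cite{CJMB}, is proved by another partition of the same width. A single partition that proves $P_1$, $P_2$ and $P_6$ must keep twelve of the fourteen states together.

\begin{remark}
\label{rem:ext}
The same protocol shows why our parts stop at their exit states. Let $p$ hold only at $r_0$. Let $q$ say that the card is ejected and $\mathit{RF}=\mathrm{lb}$, so that $q$ holds at $r_1,r_6,r_{13}$. The computation $(r_0\,r_{12}\,r_7\,r_8\,r_{10}\,r_{11})^\omega$ violates $\Box(p\Rightarrow\Diamond q)$.

Now extend the four parts of the refinement along fair transitions, as in~\cite[Definition~4.5]{CJMB}. In three of them $r_0$ is an exit state, whose only continuation is $r_1$. In the fourth, a fair path from $r_0$ must exit at $r_1$, $r_{12}$ or $r_5$, and the last two continue only to $r_{13}$ and $r_6$. So all four extended parts satisfy the property under the fairness assumptions. Theorem~5.2 of~\cite{CJMB} therefore does not hold as stated. None of our proofs relies on it.
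\end{remark}

\section{Conclusion and Future Works}
\label{sec:concl}

For a property that is verifiable by parts, one condition on words decides how hard it is to choose the partition. If the property is free, the cuts can be chosen independently and there is a finest successful partition. If it is not, a single pair of incompatible cuts is enough to make the least width NP-hard to approximate within a factor $o(n)$. Overlapping parts of least width can always be found in polynomial time.

Our algorithms explore the whole transition graph. They compute the best that a choice of parts can achieve, but they do not by themselves save memory. It would be useful to derive a coarsening of $\pi^*$ from the text of a specification, and Theorem~\ref{th:free} says exactly what such an analysis must guarantee. We also leave open how well the least width can be approximated on systems with one initial state, since Theorem~\ref{th:one} settles only the exact problem.

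\end{document}
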